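\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{L\'evy Langevin Monte Carlo in dimension two and higher:\\ any noise samples any tail}
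\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that in dimension $d\geq2$ every non-deterministic L\'evy process can be used to sample from heavy-tailed distributions at exponential speed. Given the noise and a positive target density, we construct a drift such that the resulting stochastic differential equation converges to the target in total variation, uniformly over almost all starting points. No relation between the tails of the noise and of the target is needed. For compound Poisson noise with a jump density the drift is explicit, the target need not be continuous, and all starting points are allowed. In this case we also determine the best rate of convergence: the supremum over all drifts equals the jump intensity, whatever the target and the jump density. For isotropic stable noise and for Brownian motion every rate can be achieved.
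\end{abstract}

\noindent{\em AMS 2020 Subject Classifications:} primary: 60G51, 60H10, 60J25; secondary: 65C05

\noindent{\em Keywords:} Divergence-free drift, Heavy-tailed target distribution, Invariant distributions, Langevin Monte Carlo, L\'evy process, Uniform ergodicity

\section{Introduction}

Many Monte Carlo methods draw from a density $\pi$ on $\RR^d$ by running a Markov process whose law approaches $\bpi(\dd x)=\pi(x)\dd x$. The standard example is the Langevin diffusion
\begin{equation}\label{langevin}
\dd X_t=\frac{\nabla\pi(X_t)}{2\pi(X_t)}\dd t+\dd W_t .
\end{equation}
It requires a differentiable density, and it is not exponentially ergodic when $\nabla\log\pi$ vanishes at infinity \cite{RT}. Oechsler \cite{Oe} asked whether, given $\bpi$ and a L\'evy process $L$, one can find a drift $\phi$ such that the stochastic differential equation (SDE)
\begin{equation}\label{sde}
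\dd X_t=\phi(X_t)\dd t+\dd L_t,\quad t\geq0,
\end{equation}
samples from $\bpi$. The resulting method is called \emph{L\'evy Langevin Monte Carlo}. Behme and L\"utke Schwienhorst \cite{BL} obtained exponential convergence for heavy-tailed, piecewise Lipschitz targets on the half-line, using compound Poisson noise with sufficiently heavy-tailed jumps. They name the multivariate case as one of two main open directions.

In this article we answer Oechsler's question for $d\geq2$. Under mild conditions on $\pi$, a drift giving uniform exponential convergence exists \emph{if and only if $L$ is not deterministic}. The tails of the noise therefore need not be matched to those of the target. Bounded jumps suffice, and so does a single Poisson process jumping in a fixed direction. For compound Poisson noise with a jump density we show further that the only limit on the exponential rate is the waiting time for the first jump.

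The reason is that invariance of $\bpi$ prescribes only the divergence of the flux $\pi\phi$. On the line this fixes the flux up to a constant. For $d\geq2$ we may add a circulation which moves outwards in one half-space and inwards in the other. If its flux through large spheres tends to zero, no mass is lost at infinity. If that flux is still large compared to the tail mass of $\bpi$, the process spends little time far from the origin.

\subsection{Relation to literature}

Drifts that produce a prescribed stationary law under L\'evy noise were studied in \cite{EK03,Si}. A rigorous theory on the half-line is developed in \cite{Oe,BL}, based on the invariance equation of \cite{BO}. In $\RR^d$, exponential ergodicity is proved for isotropic stable noise and classes of regular targets in \cite{HMW,ZZ}, the latter with multiplicative noise. For general jump noise, \cite{KMS} analyses the invariance equation and points out that a divergence-free part of the flux is left undetermined. The sampler in \cite{LLHZ} converges if Harris recurrence is assumed, without a rate. Other approaches to heavy tails let the noise coefficient grow at infinity, see \cite{MX} and, with an added circulation, \cite{AWWZ}. Here the noise is additive and given in advance.

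For Brownian noise, acceleration by measure-preserving drifts is a classical idea, see \cite{HHS}. Large drifts on bounded domains and compact manifolds are analysed in \cite{BHN,CKRZ,FHPS}, and \cite{FLLX} obtains arbitrarily fast sampling from warm starts. From this literature we take the principle that slow eigenfunctions converge to eigenfunctions of the flow. Those arguments use the compactness provided by diffusion, which is not available for compound Poisson noise. Our circulation resembles the planar flows of Herzog and Mattingly \cite{HM}, which pass through infinity and, with Brownian noise, are uniformly ergodic with heavy-tailed invariant laws. There the drift is given and the invariant law is not prescribed. We are not aware of an earlier result covering arbitrary noise, or identifying the optimal rate for jump noise.

\subsection{Outline of this paper}

Section \ref{main} contains the assumptions, the construction of the drift, the main theorems and examples. The proofs are given in Section \ref{proofs}, which treats in turn invariance, recurrence, ergodicity and the optimal rate. Section \ref{outlook} lists what remains open.

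\section{Main results}\label{main}

Throughout, $d\geq2$. We write $r=|x|$, $\theta=x/r$ and $B_R=\{r\leq R\}$. We fix a smooth non-increasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Positive constants $c,C$ may change from line to line.

Let $L$ be a L\'evy process in $\RR^d$ with Gaussian covariance $\Sigma$, L\'evy measure $\Pi$ and generator $\cL$. It is \emph{non-deterministic} if $\Sigma\neq0$ or $\Pi\neq0$. We denote by $\lambda_L\in[0,\infty]$ the total mass of the absolutely continuous part of $\Pi$, except that $\lambda_L:=\infty$ if $L$ is a standard Brownian motion. Thus $\lambda_L$ is the intensity for a compound Poisson process with a jump density, and $\lambda_L=\infty$ for isotropic stable processes.

Suppose that \eqref{sde} has, from every starting point, a pathwise unique strong solution up to an explosion time $\zeta$. We write $\cA=\phi\cdot\nabla+\cL$ and
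\[
E:=\{x\in\RR^d:\PP^x(\zeta=\infty)=1\}.
\]
The solution is a Markov process on $E$, with transition kernels $P_t$. We call \eqref{sde} \emph{uniformly ergodic towards $\bpi$ with rate $\gamma>0$} if $E^c$ is a Lebesgue null set, $\bpi$ is invariant, and
\begin{equation}\label{ue}
\sup_{x\in E}\|P_t(x,\cdot)-\bpi\|_{TV}\leq Ce^{-\gamma t},\quad t\geq0,
\end{equation}
where $\|\nu\|_{TV}=\sup_G|\nu(G)|$.

\subsection{Assumptions}\label{assumptions}

The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] The density $\pi$ is Borel measurable and bounded away from zero on compact sets. Moreover $\pi(x)\leq p(r)$ for a non-increasing $p:[0,\infty)\to(0,\infty)$ with $\int_0^\infty p(s)s^{d-1}\dd s<\infty$.
\item[(A2)] If $L$ is not compound Poisson, then $\pi\in\cC^2$ and $|\nabla\pi|+|\nabla^2\pi|\leq p(r)$.
\item[(A3)] If $\lambda_L=0$, then $\pi$ has bounded derivatives of all orders.
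\end{enumerate}
No moment of $\bpi$ or $\Pi$ is required, and the tail of $\bpi$ may decay arbitrarily slowly. For compound Poisson noise with a jump density only (A1) is assumed.

Let $h:=\cL^*\pi$, where $\cL^*$ is the generator of $-L$. For compound Poisson noise with intensity $\lambda$ and jump law $\mu$ this is $h=\lambda(\pi*\mu-\pi)$. We have
\begin{equation}\label{hprop}
h\in L^1\cap L^\infty,\qquad h\geq-Cp(r/2),\qquad \int\cL f\dd\bpi=\int fh\dd x\quad(f\in\cC_c^\infty).
\end{equation}
This is immediate for compound Poisson noise. Otherwise, by Taylor's formula, $h$ is the sum of the non-negative function $\int_{|z|\geq1}\pi(\cdot-z)\Pi(\dd z)$ and a term of modulus at most $Cp((r-1)^+)\leq Cp(r/2)$. If $\lambda_L=0$, then $h$ is smooth by (A3).

\subsection{The drift coefficient}

The measure $\bpi$ is infinitesimally invariant for the drift $\phi=J/\pi$ exactly when $\dv J=h$. Our flux $J$ is the sum of a particular solution and a circulation. Both are built from the function $w$ defined by
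\[
w(r)^d:=c_p\int_0^\infty\frac{s^dp(s)}{s+r}\dd s,\qquad\text{with $c_p$ such that } w(0)=1 .
\]
It decreases strictly to zero. The inversion $\Upsilon(x):=w(r)\theta$ maps $\RR^d\setminus\{0\}$ diffeomorphically onto the punctured open unit ball, with absolute Jacobian
\[
g(r):=r^{1-d}w(r)^{d-1}|w'(r)| .
\]
Let $\hat h:=(h/g)\circ\Upsilon^{-1}$ on that ball and $\hat h:=0$ elsewhere. Let $\kappa$ be a smooth probability density on the unit sphere that vanishes on $\{\theta_1\geq0\}$, and put $\Gamma(y):=\kappa(y/|y|)\,y/|y|^d$. Then $\dv\Gamma=\delta_0$, and the first component of $\Gamma$ is non-positive. The \emph{base flux} $J_0$ is given by
\begin{equation}\label{base}
J_1:=(1-\chi(r))\,g\,(D\Upsilon)^{-1}\big[(\Gamma*\hat h)\circ\Upsilon\big],\qquad J_0:=J_1+\Gamma*(h-\dv J_1).
\end{equation}

A \emph{profile} is a smooth function $Q:(0,\infty)\to(0,\infty)$ with $Q(r)=r^{d-1}$ near $0$ and $Q(r)\to0$ as $r\to\infty$. The associated \emph{circulation} is
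\begin{equation}\label{circ}
K_Q(x):=r^{1-d}\Big(Q(r)\,\theta_1\theta+\frac{rQ'(r)}{d-1}\,(e_1-\theta_1\theta)\Big).
\end{equation}
It equals $e_1$ near the origin. Since $e_1-\theta_1\theta$ is the spherical gradient of $\theta_1$, whose spherical Laplacian is $-(d-1)\theta_1$, we have $\dv K_Q=0$.

\subsection{Sampling with arbitrary noise}

\begin{theorem}\label{universal}
Let $d\geq2$, let $L$ be a non-deterministic L\'evy process, and let the assumptions of Section \ref{assumptions} hold. Then there is a drift for which \eqref{sde} is uniformly ergodic towards $\bpi$. More precisely, let $A>0$, let $Q$ be a profile with $Q=w^{d-3/2}$ for large $r$, and set
\begin{equation}\label{drift}
\phi_*:=\frac{J_0+AK_Q}{\pi}.
\end{equation}
\begin{enumerate}
\item If $\lambda_L>0$, one can take $\phi=\phi_*$.
\item If $\lambda_L=0$, then for every $\varepsilon>0$ one can take a smooth $\phi$ with $\sup|\phi-\phi_*|\leq\varepsilon$.
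\end{enumerate}
\end{theorem}

For deterministic $L$ every $P_t(x,\cdot)$ is a point mass, so the condition on $L$ is necessary.

\begin{theorem}\label{optimal}
In the setting of Theorem \ref{universal}, for every $\gamma\in(0,\lambda_L)$ there is a smooth divergence-free field $K$ such that \eqref{sde} with $\phi=(J_0+K)/\pi$ is uniformly ergodic towards $\bpi$ with rate $\gamma$.

If $L$ is compound Poisson with intensity $\lambda$, no drift has a rate larger than $\lambda$. Hence, if the jumps have a density, the supremum of the rates over all drifts is exactly $\lambda$.
\end{theorem}

For the noises of main interest there are no exceptional starting points.

\begin{proposition}\label{everywhere}
Let $\phi$ be a drift from Theorem \ref{universal}(1) or Theorem \ref{optimal}, and let $\gamma<\lambda_L$ be a rate for it. If $\lambda_L=\infty$, then $E=\RR^d$. If $L$ is compound Poisson with a jump density, then after setting $\phi=0$ on the null set $E^c$ no solution explodes, and \eqref{ue} holds with the supremum over all $x\in\RR^d$.
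\end{proposition}

\begin{remark}\label{rem}\
\begin{enumerate}
\item The drift \eqref{drift} does not require the normalising constant of $\pi$, since $J_0$ is linear in $\pi$ and $A>0$ is arbitrary. The circulation depends on $\pi$ only through the bound $p$.
\item The proofs use $J_0$ only through Lemma \ref{baselemma}. If $\lambda_L>0$, it can therefore be replaced by any locally Lipschitz solution of $\dv J_0=h$ with $|J_0|\leq Cp(r/2)$. For Brownian motion one may take $\nabla\pi/2$. For compound Poisson noise with bounded jumps and locally Lipschitz $\pi$ one may take
\begin{equation}\label{segment}
J_0(x)=-\lambda\int\!\!\int_0^1z\,\pi(x-uz)\dd u\,\mu(\dd z).
\end{equation}
This is the flux of the L\'evy score used in \cite{LLHZ}. On the half-line it is the flux of \cite{BL}.
\item Theorem \ref{universal} is false for $d=1$. A positive recurrent diffusion on the line is reversible, so for Brownian noise \eqref{langevin} is the only candidate.
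\item Uniform ergodicity forces superlinear growth of $\phi$. If $|\phi|\leq C(1+r)$, Gronwall's lemma gives $|X_t|\to\infty$ as $|X_0|\to\infty$.
\end{enumerate}
\end{remark}

\begin{example}[Discontinuities and logarithmic tail]
Let $\pi$ be any measurable density, locally bounded away from zero, with $\pi\leq C(1+r)^{-d}\log(2+r)^{-2}$. Let $L$ jump at rate $1$, uniformly in an arbitrarily small ball. Then every rate $\gamma<1$ can be achieved, however far apart the modes of $\pi$ are.
\end{example}

\begin{example}[Student distribution]\label{student}
Let $\pi\propto(1+r^2)^{-(d+\alpha)/2}$ and $0<\varepsilon<\alpha$. Let $L$ be a standard Brownian motion, or compound Poisson with a compactly supported jump density, and let $J_0$ be as in Remark \ref{rem}(2). Then $J_0/\pi$ is bounded, and
\[
\phi(x)=\frac{J_0(x)}{\pi(x)}+(1+r^2)^{\frac{1+\varepsilon}{2}}\Big(e_1-\frac{d-1+\alpha-\varepsilon}{d-1}\cdot\frac{r^2e_1-x_1x}{1+r^2}\Big)
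\]
makes \eqref{sde} uniformly ergodic towards $\bpi$. This is verified at the end of Section \ref{secerg}. By Remark \ref{rem}(4), the growth exponent $1+\varepsilon$ cannot be lowered to $1$.
\end{example}

\section{Auxiliary results and proofs}\label{proofs}

The drift points outwards on large parts of the space, so we do not work with norm-like Lyapunov functions. Instead, non-explosion follows from the vanishing flux at infinity, and recurrence from a bounded Lyapunov function. Slow convergence can then only be caused by an eigenfunction, and both theorems are proved by excluding such eigenfunctions.

\subsection{Invariance of the target measure}

\begin{lemma}[Properties of $w$]\label{wlemma}
We have $|w^{(k)}(r)|\leq Cw(r)r^{-k}$ for $k=1,2$ and $g(r)\geq c\,p(r/2)$ for $r>0$. For $r\geq1$ we have $g(r)\geq c\,r^{-d-1}$.
\end{lemma}
\begin{proof}
The first claim follows from
\[
|(w^d)^{(k)}(r)|=c_p\,k!\int_0^\infty\frac{s^dp(s)}{(s+r)^{k+1}}\dd s\leq k!\,r^{-k}w(r)^d .
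\]
Since $g=r^{1-d}|(w^d)'|/d$, the lower bounds follow by restricting the integral for $k=1$ to $s\leq r/2$ and to $s\leq1$, respectively.
\end{proof}

In particular $\pi\leq Cg$, and $\hat h\geq-C$ by \eqref{hprop}. We shall use the functions
\[
V(x):=(1-\chi(r))\,w(r)\,\theta_1,\qquad \chi_n(x):=1-\chi(n\,w(r)),\quad n\geq3 .
\]
By Lemma \ref{wlemma}, $V\in\cC_b^2$, $|V|\leq1$ and $|\nabla V|\leq C/r$. The $\chi_n$ are radially non-increasing test functions with $\chi_n\uparrow1$. Their first two derivatives tend to zero uniformly and have supports escaping to infinity. Hence $\cL\chi_n\to0$ boundedly and pointwise. A function is \emph{log-Lipschitz} if it has modulus of continuity $Cs\log(1/s)$ for small $s$.

\begin{condition}[Admissible flux]\label{adm}
The field $J$ is locally log-Lipschitz, $\dv J=h$ in the sense of distributions, and $\int|J\cdot\nabla\chi_n|\dd x\to0$.
\end{condition}

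The last requirement holds for integrable fields, and for fields with $r^{d-1}|J\cdot\theta|\to0$ at infinity, such as $K_Q$.

\begin{lemma}[Base flux]\label{baselemma}
The field $J_0$ satisfies Condition \ref{adm}, and $J_0\cdot\nabla V\leq Cg$ for $r\geq2$. If $\lambda_L=0$, then $J_0$ is smooth.
\end{lemma}
\begin{proof}
The kernel $\Gamma$ is homogeneous of degree $1-d$ and smooth off the origin. As for the gradient of the Newtonian potential, its convolution with an integrable function is locally log-Lipschitz where that function is locally bounded, and smooth where it is smooth. This applies to $\hat J:=\Gamma*\hat h$ on the punctured ball, as $\|\hat h\|_{L^1}=\|h\|_{L^1}$. The field $\tilde J:=g(D\Upsilon)^{-1}\hat J\circ\Upsilon$ satisfies
\begin{equation}\label{piola}
\tilde J\cdot\nabla(\varphi\circ\Upsilon)=g\,(\hat J\cdot\nabla\varphi)\circ\Upsilon
\end{equation}
for smooth $\varphi$. Integrating \eqref{piola} for test functions $\varphi$ gives $\dv\tilde J=h$ on $\RR^d\setminus\{0\}$. Thus $h_1:=h-\dv J_1=\chi(r)h+\chi'(r)\,\theta\cdot\tilde J$ is bounded and supported in $B_2$, and it is smooth if $h$ is. This proves $\dv J_0=h$ and the regularity claims.

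By \eqref{piola}, for large $n$,
\[
\int|J_1\cdot\nabla\chi_n|\dd x\leq Cn\int_{B_{2/n}}|\hat J|\dd y\leq C\int|\hat h(y')|\Big(n\int_{B_{2/n}}|y-y'|^{1-d}\dd y\Big)\dd y' .
\]
The bracket is uniformly bounded, and it tends to zero for $y'\neq0$ because $d\geq2$. So the left-hand side tends to zero. Consequently
\[
\int h_1\dd x=\lim_{n\to\infty}\Big(\int\cL\chi_n\dd\bpi+\int J_1\cdot\nabla\chi_n\dd x\Big)=0,
\]
which gives $\Gamma*h_1=O(r^{-d})$. Condition \ref{adm} follows.

For $r\geq2$ the function $V$ is the first component of $\Upsilon$, so $J_1\cdot\nabla V=g\,(\Gamma_1*\hat h)\circ\Upsilon$. Since $\Gamma_1\leq0$ and $\hat h\geq-C\one_{B_1}$, this is at most $Cg$. Finally, $|(\Gamma*h_1)\cdot\nabla V|\leq Cr^{-d-1}\leq Cg$.
\end{proof}

\begin{theorem}[The target is invariant]\label{invariance}
Let $J$ satisfy Condition \ref{adm} and $\phi=J/\pi$. Then \eqref{sde} has a pathwise unique strong solution up to explosion, $E^c$ is a null set, and $\bpi$ is invariant. Moreover,
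\begin{equation}\label{contain}
\PP^{\bpi}\big(\chi_n(X_s)=0\text{ for some }s\leq t\big)\leq\bpi(1-\chi_n)+t\,\bpi(|\cA\chi_n|).
\end{equation}
The same holds for $L=0$ and $h=0$ under (A1) alone.
\end{theorem}
\begin{proof}
If $\pi\in\cC^2$, then $\phi$ is locally log-Lipschitz. For each path of $L$, the equation $\dot Y=\phi(Y+L_t)$ for $Y=X-L$ has a unique maximal solution by Osgood's criterion. In the remaining cases it suffices to solve $\dot x=J(x)/\pi(x)$ between jumps. Let $\Psi$ be the local flow of $J$. By Osgood's criterion every solution has the form $x(t)=\Psi_{\sigma(t)}(x_0)$ with $\sigma(t)=\int_0^t\pi(x(s))^{-1}\dd s$. By (A1), $\sigma$ is locally bi-Lipschitz, and its inverse is $\int_0^{\cdot}\pi(\Psi_s(x_0))\dd s$. This determines the solution and also defines one. In both cases we obtain a strong Markov process.

By \eqref{hprop}, $\bpi(\cA f)=0$ for all $f\in\cC_c^\infty$. Echeverr\'ia's theorem then provides a stationary solution $X$ of the martingale problem for $(\cA,\cC_c^\infty)$ with marginal $\bpi$. For continuous $\phi$ this is \cite[Thm.~4.9.17]{EK}. For locally bounded Borel $\phi$ we use its version with feedback controls \cite[Thm.~2.2]{KS}, applied to the operators $a(x)u\cdot\nabla+\cL$, $u\in B_1$, with a continuous $a>|\phi|$ and the control $u=\phi/a$.

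By \cite[Cor.~4.3.7]{EK} we may take $X$ c\`adl\`ag in $\RR^d\cup\{\infty\}$. The process $1-\chi_n(X_t)+\int_0^t|\cA\chi_n|(X_s)\dd s$ is a non-negative submartingale, so Doob's inequality gives \eqref{contain}. The right-hand side of \eqref{contain} tends to zero by Condition \ref{adm}. Hence $X$ is c\`adl\`ag in $\RR^d$. By \cite[II.2.42 and II.4.19]{JS}, the process $X_t-X_0-\int_0^t\phi(X_s)\dd s$ is a copy of $L$ independent of $X_0$. By pathwise uniqueness, the solution started from $\bpi$ is therefore stationary and does not explode.
\end{proof}

Suppose that $\Pi$ has a non-zero absolutely continuous part, and let $\lambda\in(0,\lambda_L]$ be finite. Then we can split
\begin{equation}\label{split}
L=L'+L''
\end{equation}
into independent L\'evy processes, where $L''$ is compound Poisson with intensity $\lambda$ and a jump density $\mu$. We write $\tau$ for its first jump time and $\mu\star f(y):=\int f(y+z)\mu(z)\dd z$.

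\begin{proof}[Proof of Proposition \ref{everywhere}]
We only use that $\phi=J/\pi$ with $J$ locally log-Lipschitz, and uniform ergodicity. Given \eqref{split}, the law of $X_\tau$ on $\{\tau<\zeta\}$ is absolutely continuous, so $X_\tau\in E$ a.s.\ on this event. Hence $\PP^x(\zeta<\infty)\leq\PP^x(\zeta\leq t)+e^{-\lambda t}$. If $\lambda_L=\infty$, let $\lambda\to\infty$ and then $t\to0$. For Brownian motion the law of $X_t$ on $\{t<\zeta\}$ is absolutely continuous by Girsanov's theorem, and the same argument applies.

In the compound Poisson case we see that $x\notin E$ exactly when the jump-free trajectory from $x$ explodes. So both $E$ and $E^c$ are forward invariant under the flow of $J$. Solutions of $\dot x=\one_E(x)\phi(x)$ follow the orbits of $J$. They are thus unchanged on $E$ and constant on $E^c$. From $x\notin E$ the modified process waits until $\tau$ and then enters $E$. Its distance to $\bpi$ at time $t$ is at most $e^{-\lambda t}+C\int_0^t\lambda e^{-\lambda s}e^{-\gamma(t-s)}\dd s\leq Ce^{-\gamma t}$.
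\end{proof}

\subsection{Recurrence}

From now on all drifts have the form $J/\pi$ with $J$ satisfying Condition \ref{adm}. Recurrence is measured by
\[
\Omega(R):=\sup_{x\in E}\int_0^1P_s(x,B_R^c)\dd s .
\]

\begin{lemma}[Bounded Lyapunov functions]\label{occupation}
Let $W\in\cC_b^2$ with $|W|\leq1$. Suppose that $\cA W\leq a\,(C_1-\omega(r))$ for constants $a\geq1$, $C_1\geq0$ and a non-decreasing $\omega\geq0$. Then $\Omega(R)\leq(2+C_1)/\omega(R)$.
\end{lemma}
\begin{proof}
Let $x\in E$ and let $\tau_n$ be the exit time from $B_n$. Dynkin's formula gives $\EE^x\int_0^{1\wedge\tau_n}\omega(|X_s|)\dd s\leq2/a+C_1$. Since $x\in E$, we have $\tau_n\to\infty$ a.s., and the claim follows.
\end{proof}

Differentiation gives, for $v\in\cC^1$ and $1\leq j\leq d$,
\begin{equation}\label{action}
K_Q\cdot\nabla\big(v(r)\theta_j\big)=r^{1-d}\Big(Qv'\,\theta_1\theta_j+\frac{Q'v}{d-1}\,(\delta_{1j}-\theta_1\theta_j)\Big).
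\end{equation}
For $r\geq2$ the function $K_Q\cdot\nabla V$ is thus linear in $Q$, and it is non-positive where $Q\geq0\geq Q'$. Where $Q=w^{d-3/2}$,
\begin{equation}\label{key}
K_Q\cdot\nabla V=-g\,w^{-1/2}\Big(\theta_1^2+\frac{d-3/2}{d-1}(1-\theta_1^2)\Big)\leq-\tfrac12\,g\,w^{-1/2}.
\end{equation}

\begin{theorem}[Uniform recurrence]\label{recurrence}
Let $\tilde K$ be a smooth divergence-free field with $\tilde K/\pi$ bounded, and let $\phi=\phi_*+\tilde K/\pi$. Then $\pi\phi$ satisfies Condition \ref{adm}, and $\Omega(R)\to0$ as $R\to\infty$.
\end{theorem}
\begin{proof}
Condition \ref{adm} follows from Lemma \ref{baselemma} and the remark preceding it. By the same lemma, \eqref{key} and $\pi\leq Cg$, we have $\pi\cA V\leq(C-\frac A2w^{-1/2})g$ for large $r$. Using $\pi\leq Cg$ once more and the local boundedness of $\cA V$, we get $\cA V\leq C-cw^{-1/2}$ on $\RR^d$. Now apply Lemma \ref{occupation}.
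\end{proof}

\subsection{Ergodicity}\label{secerg}

For $\gamma\geq0$, a \emph{$\gamma$-slow mode} is a bounded Borel function $f:E\to\mathbb{C}$, not a.e.\ zero, such that $\bpi(f)=0$ and $P_sf=e^{-\beta s}f$ for all $s\geq0$, where $0\leq\re\beta\leq\gamma$. Writing $\|\cdot\|_2$ for the norm of $L^2(\bpi)$, such a function satisfies
\begin{equation}\label{variance}
\EE^{\bpi}\big|f(X_s)-e^{-\beta s}f(X_0)\big|^2=(1-e^{-2s\re\beta})\|f\|_2^2\leq2\gamma s\|f\|_2^2 .
\end{equation}
Define
\[
\Delta(t):=\lim_{\varepsilon\downarrow0}\ \sup\{P_t(x,G):x\in E,\ \bpi(G)\leq\varepsilon\}.
\]
The next lemma is a form of a known quasi-compactness criterion, cf.\ \cite{He}. We include the short proof.

\begin{lemma}[Spectral alternative]\label{spectral}
Suppose that $\Delta(t)<e^{-\gamma t}$ for some $t>0$. If there is no $\gamma$-slow mode, then \eqref{ue} holds with a rate larger than $\gamma$.
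\end{lemma}
\begin{proof}
We work on the bounded Borel functions on $E$ with the supremum norm. Fix $a\in(\Delta(t),e^{-\gamma t})$, and define kernels $T(x,\cdot):=P_t(x,\cdot)\wedge m\bpi$ and $S:=P_t-T$. The measure $S(x,\cdot)$ is carried by a set of $\bpi$-measure at most $1/m$. So $\|S\|\leq a$ for large $m$.

Each operator $TS^kT$ is compact. Indeed, a bounded sequence $f_j$ has a subsequence converging weak-$*$ in $L^\infty$ to some $f$. Along it $S^kT(f_j-f)\to0$ boundedly and pointwise, and $|TS^kT(f_j-f)|\leq m\,\bpi(|S^kT(f_j-f)|)\to0$. Expanding $(T+S)^n$, we see that $P_t^n$ is within $a^n+na^{n-1}$ of a compact operator. Hence $\bar P:f\mapsto P_tf-\bpi(f)$ has essential spectral radius at most $a$.

If the spectral radius of $\bar P$ is below $e^{-\gamma t}$, the claim follows because $\bar P^nf=P_{nt}f-\bpi(f)$. Otherwise $\bar P$ has an eigenvalue of modulus at least $e^{-\gamma t}$ with a finite-dimensional eigenspace. This space consists of centred functions and is invariant under the commuting operators $P_s$. So it contains a common eigenvector $f$. Its eigenvalues are measurable and multiplicative in $s$, hence equal to $e^{-\beta s}$ with $0\leq\re\beta\leq\gamma$. If $f$ vanished a.e., we would have $\|P_tf\|_\infty\leq\Delta(t)\|f\|_\infty$, which is impossible. So $f$ is a $\gamma$-slow mode.
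\end{proof}

\begin{condition}[Local minorisation]\label{minor}
For every $x_0\in\RR^d$ there are a neighbourhood $U$, a time $t\in(0,1]$ and a finite, non-zero, absolutely continuous measure $\nu$ such that
\[
P_tf(x)\geq\nu(f)-\tfrac14\nu(1)\qquad\text{for all $x\in U\cap E$ and Borel $0\leq f\leq1$.}
\]
\end{condition}

Since $\bpi$ is invariant, $\nu P_{1-t}$ is again absolutely continuous. We may therefore take $t=1$.

\begin{theorem}[Uniform ergodicity]\label{ergodic}
If $\Omega(R)\to0$ and Condition \ref{minor} holds, then \eqref{sde} is uniformly ergodic towards $\bpi$.
\end{theorem}
\begin{proof}
Choose $R$ with $\Omega(R)\leq1/2$, and cover $B_R$ by finitely many neighbourhoods $U_i$ with measures $\nu_i$. Since $\bpi(P_s\one_G)=\bpi(G)$, we have $\nu_i(P_s\one_G)\leq\nu_i(1)/4$ for all $i$ and $s$ once $\bpi(G)$ is small. For such $G$ and $x\in E$,
\[
P_2(x,G^c)=\int_0^1P_sP_1P_{1-s}\one_{G^c}(x)\dd s\geq\tfrac14\min_i\nu_i(1).
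\]
So $\Delta(2)<1$, and by Lemma \ref{spectral} it remains to exclude a $0$-slow mode $f$. By \eqref{variance}, for a.e.\ $x$ the measure $P_1(x,\cdot)$ is carried by $\{f=e^{-\beta}f(x)\}$. If $x$ lies in a neighbourhood $U$ from Condition \ref{minor}, this set carries at least three quarters of the mass of $\nu$. Two such sets must intersect, so $f$ is a.e.\ constant on $U$. As $\RR^d$ is connected and $\bpi(f)=0$, we get $f=0$ a.e., a contradiction.
\end{proof}

\begin{lemma}[Non-singular noise]\label{nonsing}
If $\lambda_L>0$, then Condition \ref{minor} holds.
\end{lemma}
\begin{proof}
For Brownian motion, localisation and Girsanov's theorem give
\begin{equation}\label{girsanov}
\lim_{t\downarrow0}\ \sup_{x\in B_R\cap E}\|P_t(x,\cdot)-\mathcal{N}(x,tI)\|_{TV}=0 .
\end{equation}
We take $\nu=\mathcal{N}(x_0,tI)$ with $t$ small, and then $U$ small.

Otherwise we use \eqref{split}. Choose $\varepsilon$ such that $\|\mu(\cdot-y)-\mu\|_{L^1}\leq1/8$ for $|y|\leq\varepsilon$. Since $\phi$ is locally bounded, there are $t$ and $U$ such that the solution driven by $L'$ and started in $U$ stays within $\varepsilon$ of $x_0$ up to time $t$ with probability at least $7/8$. Conditioning on $\tau$ gives the claim with $\nu(f):=\int_0^t\lambda e^{-\lambda s}\,\mu\star P_{t-s}f(x_0)\dd s$.
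\end{proof}

If $\lambda_L=0$, the drift has to spread the noise. In this case we fix $z\neq0$, in $\supp\Pi$ if $\Pi\neq0$ and in the range of $\Sigma$ otherwise. For a smooth field $\psi$, let $\Lambda\psi(x)$ be the $d\times2d$ matrix with columns
\[
\Lambda_j\psi(x):=\begin{cases}\psi(x+jz)-\psi(x+(j-1)z),&\Pi\neq0,\\ (z\cdot\nabla)^j\psi(x),&\Pi=0,\end{cases}\qquad j=1,\dots,2d .
\]

\begin{lemma}[Generic drifts have full rank]\label{generic}
Let $\lambda_L=0$ and $\varepsilon>0$. There is a smooth divergence-free field $\tilde K$ with $|\tilde K|\leq\varepsilon\pi$ such that $\Lambda(\phi_*+\tilde K/\pi)$ has rank $d$ everywhere.
\end{lemma}
\begin{proof}
Any smooth $\RR^d$-valued function $\psi$ on a compact segment extends to a divergence-free field in $\cC_c^\infty$. To see this, choose coordinates in which the segment lies on the first axis. Let $S$ be the antisymmetric matrix field whose only non-zero entries above the diagonal are
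\[
S_{12}=x_2\psi_1(x_1)-\int_0^{x_1}\psi_2,\qquad S_{1j}=-\int_0^{x_1}\psi_j\quad(j\geq3).
\]
Multiply $S$ by a cutoff equal to $1$ near the segment, and take the field $(\sum_j\partial_jS_{ij})_i$.

It follows that every point is the centre of a closed ball $U$ for which there are divergence-free $K_1,\dots,K_{2d^2}\in\cC_c^\infty$ such that the matrices $\Lambda(K_i/\pi)(x)$ form a basis of $\RR^{d\times2d}$ for all $x\in U$. For a smooth field $\psi$, consider the set of $a\in\RR^{2d^2}$ for which $\Lambda(\psi+\sum_ia_iK_i/\pi)$ has rank less than $d$ somewhere in $U$. It is a smooth image of $U\times\{\text{matrices of rank}<d\}$. These matrices form finitely many manifolds of codimension at least $d+1$, so the set is null.

The smooth divergence-free fields with $|\tilde K|\leq\varepsilon\pi$ form a closed subset $\mathcal{K}$ of the Fr\'echet space $\cC^\infty$. Those giving full rank on $U$ are open in $\mathcal{K}$. They are also dense, since $(1-\eta)\tilde K+\sum_ia_iK_i\in\mathcal{K}$ for $\tilde K\in\mathcal{K}$, $\eta\in(0,1)$ and all small $a$. Countably many balls $U$ cover $\RR^d$, and Baire's theorem finishes the proof.
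\end{proof}

For jump noise we obtain a density by varying the jump times, as is done for instance in \cite{Ku}.

\begin{lemma}[Singular noise]\label{sing}
Let $\lambda_L=0$. If $\phi$ is smooth and $\Lambda\phi$ has rank $d$ everywhere, then Condition \ref{minor} holds.
\end{lemma}
\begin{proof}
If $\Pi=0$, the columns of $\Lambda\phi$ are iterated Lie brackets of the constant field $z$ with the drift. So the parabolic H\"ormander condition holds everywhere, and the diffusion killed at explosion has a jointly continuous transition density \cite{IK}. For small $t$ this density is positive at some pair $(x_0,y_0)$, which gives the claim.

Let $\Pi\neq0$. For small $\varepsilon<|z|$, let $L''$ be the sum of the jumps of $L$ that are within $\varepsilon$ of $z$, and let $L'=L-L''$. For small $t\leq\varepsilon$ the following event has positive probability: $\sup_{s\leq t}|L'_s|\leq\varepsilon$, and $L''$ jumps exactly $2d$ times in $[0,t]$. We condition on this event, on $L'$ and on the successive jump sizes. The jump times $\mathbf{s}=(s_1<\dots<s_{2d})$ are then uniformly distributed, and $X_t=\Xi(x,\mathbf{s})$ for a deterministic map $\Xi$. Let $n_s$ count the jumps of $L''$ up to time $s$. For $|x-x_0|\leq\varepsilon$ and $Y=X-L$ we have $Y_s=x_0+O(\varepsilon)$ and $L_s=n_sz+O(\varepsilon)$. Here and below the constants depend only on $\phi$, $x_0$, $z$ and $d$.

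Take a second pair $(\tilde x,\tilde{\mathbf{s}})$, at distance $\rho$ from $(x,\mathbf{s})$. The paths $L$ and $\tilde L$ differ only when $n_s\neq\tilde n_s$, which is a set of times of measure $O(\rho)$. Gronwall's lemma gives $\sup_{s\le t}|Y_s-\tilde Y_s|=O(\rho)$, and therefore
\begin{align*}
\int_0^t\big(\phi(Y_s+L_s)-\phi(\tilde Y_s+\tilde L_s)\big)\dd s&=\int_0^t\big(\phi(x_0+n_sz)-\phi(x_0+\tilde n_sz)\big)\dd s+O(\varepsilon\rho)\\
&=-\sum_j(s_j-\tilde s_j)\Lambda_j\phi(x_0)+O(\varepsilon\rho).
\end{align*}
Thus $\Xi(x,\mathbf{s})-x+\sum_js_j\Lambda_j\phi(x_0)$ has Lipschitz constant $O(\varepsilon)$.

Restrict $\mathbf{s}$ to the cube $|s_j-\frac{jt}{2d+1}|\leq\frac{t}{3(2d+1)}$. Select $d$ independent columns of $\Lambda\phi(x_0)$, and condition also on the other $d$ jump times. If $\varepsilon$ is small, the Lipschitz inverse function theorem shows that $\Xi(x,\cdot)$ is bi-Lipschitz on the remaining $d$-dimensional cube. It also shows that the image contains the ball of radius $ct$ around the image of the centre. For $|x-x_0|\leq ct/4$ this ball contains a ball of radius $ct/2$ that does not depend on $x$. On the smaller ball the conditional law of $X_t$ dominates a fixed multiple of Lebesgue measure. Integrating over the conditioning gives $\nu$.
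\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Take $\tilde K=0$ if $\lambda_L>0$, and $\tilde K$ from Lemma \ref{generic} otherwise. Theorems \ref{recurrence} and \ref{invariance} give well-posedness, invariance and $\Omega(R)\to0$ for $\phi=\phi_*+\tilde K/\pi$. Lemma \ref{nonsing} or Lemma \ref{sing} gives Condition \ref{minor}. So Theorem \ref{ergodic} applies.
\end{proof}

In Example \ref{student} the flux is $J_0+cK_Q$, with $K_Q$ given by \eqref{circ} for $Q=r^{d-1}(1+r^2)^{-(d-1+\alpha-\varepsilon)/2}$. It is smooth and satisfies Condition \ref{adm}. For $W=(1-\chi(r))r^{-\varepsilon/2}\theta_1$, formula \eqref{action} gives $\cA W\leq C-cr^{\varepsilon/2}$. The claim follows from Lemmas \ref{occupation} and \ref{nonsing} and Theorem \ref{ergodic}.

\subsection{The optimal rate}

Let $\lambda_L>0$. The translates $\mu(\cdot-y)$, $y\in B_R$, of a probability density form a compact subset of $L^1$. Therefore
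\begin{equation}\label{compact}
f_j\to f\text{ weak-$*$ in }L^\infty\quad\Longrightarrow\quad\mu\star f_j\to\mu\star f\text{ uniformly on }B_R .
\end{equation}
This applies in particular if $0\leq f_j\leq1$ and $\bpi(f_j)\to0$. Given \eqref{split}, the compensation formula yields $\PP^x(\tau\leq1,\,|X_{\tau-}|>R)\leq\lambda\Omega(R)$. So the strong Markov property at $\tau$ gives, for $\|f\|_\infty\leq1$,
\begin{equation}\label{firstjump}
\|P_1f\|_\infty\leq e^{-\lambda}+\lambda\,\Omega(R)+\sup_{s\leq1}\ \sup_{B_R}|\mu\star P_sf| .
\end{equation}

\begin{lemma}[Essential spectrum]\label{essential}
If $\Omega(R)\to0$, then $\Delta(1)\leq e^{-\lambda_L}$.
\end{lemma}
\begin{proof}
Apply \eqref{firstjump} to $f=\one_G$. Let $\bpi(G)\to0$ using \eqref{compact}, then let $R\to\infty$ and $\lambda\uparrow\lambda_L$. For Brownian motion write $P_1=2\int_0^{1/2}P_sP_tP_{1-s-t}\dd s$ with $t$ small. Then \eqref{girsanov} and \eqref{compact}, with a Gaussian density $\mu$, give $\Delta(1)\leq2\Omega(R)$ for every $R$.
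\end{proof}

It remains to remove the slow modes. We twist the circulation until its orbits fill a large annulus evenly, and then speed it up. The parameters are $\delta\in(0,1)$, $M\geq2$, an integer $N\geq2$ and $A\geq1$, and they will be chosen in this order. Put $\cR:=\{\delta<r<M\}$. Let $Q\leq2$ be a profile with
\[
Q(r)=\chi(r/M)+\delta\,w(r)^{d-3/2},\quad r\geq\delta,
\]
whose values on $(0,\delta)$ do not depend on $M$. Set $q:=Q^{1/(d-1)}$, so that $1\leq q\leq1+\delta$ on $\cR$. With $\theta':=(\theta_2,\dots,\theta_d)$, the smooth map
\[
\iota(x):=q(r)\,\theta'
\]
is constant along the orbits of $K_Q$, by \eqref{action}.

Let $(o_j)$ be equidistributed in $SO(d)$ for the Haar probability measure $\dd o$. Split $(\delta,M)$ into $N$ equal intervals. Since $SO(d)$ is connected, there is a smooth path $O_N:[0,\infty)\to SO(d)$ which is the identity outside $(\delta,M)$ and equals $o_j$ on all but a fraction $1/N$ of the $j$-th interval. Then
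\begin{equation}\label{equi}
\int_\delta^MZ(r,O_N(r))\dd r\to\int_\delta^M\!\!\int Z(r,o)\dd o\dd r,\quad N\to\infty,
\end{equation}
for continuous $Z$ on $[\delta,M]\times SO(d)$. By a partition of unity, $Z$ may take values in a Banach space. The diffeomorphism $H_N(x):=O_N(r)x$ preserves Lebesgue measure and all spheres about the origin. For $b\in[0,1]$ the field
\[
K_N:=\big((1+b|\iota|^2)\,DH_N\,K_Q\big)\circ H_N^{-1}
\]
is therefore smooth and divergence-free, and $r^{d-1}|K_N\cdot\theta|\leq5Q$. We consider the drifts
\begin{equation}\label{fast}
\phi=\frac{J_0+AK_N}{\pi},
\end{equation}
whose fluxes satisfy Condition \ref{adm}. Let $\Phi$ be the flow of $u:=K_N/\pi$. It preserves $\bpi$ by Theorem \ref{invariance} with $L=0$. A function $f$ is \emph{$\Phi$-invariant} if $f\circ\Phi_s=f$ a.e.\ for every $s$.

\begin{lemma}[Orbits]\label{orbits}
Almost every point is periodic for $\Phi$. Every $\Phi$-invariant $f$ with $|f|\leq1$ satisfies $f\circ H_N=F\circ\iota$ a.e.\ on $\cR$ for a Borel function $F$ with $|F|\leq1$. For almost every $b$, there is no non-zero $f\in L^2(\bpi)$ with $f\circ\Phi_s=e^{i\xi s}f$ for all $s$ and some real $\xi\neq0$.
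\end{lemma}
\begin{proof}
The orbits of $\Phi$ are the images under $H_N$ of the orbits of $K_Q$. The field $K_Q$ is tangent to each open half-plane bounded by the first axis. In such a half-plane $|\iota|=q(r)(1-\theta_1^2)^{1/2}$ has compact level sets. Both its gradient and $K_Q$ vanish only where $\theta_1=0$ and $q'(r)=0$. The critical values of $q$ form a null set by Sard's theorem, and $|\iota|$ has an absolutely continuous distribution on each sphere. So a.e.\ point lies on a compact regular level curve without zeros of $K_Q$, and is periodic.

Replacing an invariant $f$ by its average over a period, we may assume that it is constant on periodic orbits. On $\{r>\delta\}$ we have $q'<0$, so $x\mapsto q(r)\theta$ is a diffeomorphism onto a punctured ball. It maps each non-empty set $\{r>\delta,\ \iota=y\}$ with $y\neq0$ onto a chord. This set is therefore an arc of a single orbit of $K_Q$, which proves the second claim.

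The period of $H_N(x)$ is $T_b(x)=T_0(x)/(1+b|\iota(x)|^2)$. For a.e.\ pair $(x,x')$ we have $|\iota(x)|\neq|\iota(x')|$, and then $T_b(x)=T_b(x')$ for at most one $b$. By Fubini's theorem, for a.e.\ $b$ all level sets of $T_b$ are null. If $f\circ\Phi_s=e^{i\xi s}f$ for all $s$, then Fubini's theorem and periodicity give $e^{i\xi T_b}=1$ a.e.\ on $\{f\circ H_N\neq0\}$. For $\xi\neq0$ this set is thus null.
\end{proof}

For each $(\delta,M,N)$ we fix a value of $b$ as in Lemma \ref{orbits}.

\begin{lemma}[Recurrence is unaffected by twisting]\label{uniform}
There is a constant $C_\delta$, independent of $M$, $N$ and $A$, such that the drift \eqref{fast} satisfies $\Omega(R)\leq C_\delta\,w(R)^{1/2}$ for all $R$ whenever $A\geq A_0(\delta,M,N)$.
\end{lemma}
\begin{proof}
The function $V_N:=V\circ H_N^{-1}$ agrees with $V$ outside $B_M$, and
\[
K_N\cdot\nabla V_N=\big((1+b|\iota|^2)K_Q\cdot\nabla V\big)\circ H_N^{-1}.
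\]
By \eqref{action} and \eqref{key}, this is at most $-\frac\delta2gw^{-1/2}$ for $r\geq2$. On $B_2$ it is bounded independently of $M$ and $N$. By Lemma \ref{baselemma}, the remaining part $J_0\cdot\nabla V_N+\pi\cL V_N$ of $\pi\cA V_N$ is at most $C'g$ for $r\geq2$ and at most $C'$ on $B_2$, where $C'=C'(\delta,M,N)$. Since $w\leq1$ and $\pi\leq Cg$, for large $A$ we obtain $\cA V_N\leq A(C_1-c_1w^{-1/2})$ with $c_1,C_1>0$ independent of $M$, $N$ and $A$. Now apply Lemma \ref{occupation}.
\end{proof}

\begin{lemma}[The limit $A\to\infty$]\label{Alimit}
Fix $\delta,M,N$ and let $A_k\to\infty$. Let $f_k$ be a $\gamma$-slow mode for the drift \eqref{fast} with $A=A_k$. If $f_k\to f$ weakly in $L^2(\bpi)$, then $f$ is $\Phi$-invariant.
\end{lemma}
\begin{proof}
Let $X^k$ be the stationary solution and $Y^k_s:=X^k_{s/A_k}$. Then
\[
Y^k_s=Y^k_0+\int_0^su(Y^k_v)\dd v+\frac1{A_k}\int_0^s\frac{J_0}{\pi}(Y^k_v)\dd v+L_{s/A_k}.
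\]
By \eqref{contain}, the probability that $Y^k$ leaves $\supp\chi_n$ in a fixed time interval tends to zero as $n\to\infty$, uniformly in $k$. The fields $u$ and $J_0/\pi$ are locally bounded. So the last two terms tend to zero locally uniformly in probability, and $(Y^k)$ is tight with continuous limit points. Any limit point $Y$ has marginals $\bpi$.

Approximate $u$ within $\varepsilon$ in $L^1(\bpi|_{\supp\chi_n})$ by a bounded continuous field. On the event that the path stays in $\supp\chi_n$, this changes $\int_0^su\dd v$ by at most $s\varepsilon$ in expectation, for $Y^k$ and $Y$ alike. We may therefore pass to the limit and find $Y_s=Y_0+\int_0^su(Y_v)\dd v$. By uniqueness, $Y_s=\Phi_s(Y_0)$.

Let $T_k$ be the transition operator of $Y^k$ at time $s$, and let $\mathcal{U}_s\varphi:=\varphi\circ\Phi_s$. We have shown $\bpi(\psi\,T_k\varphi)\to\bpi(\psi\,\mathcal{U}_s\varphi)$ for $\varphi,\psi\in\cC_b$. Hence $T_k^*\psi\to\mathcal{U}_s^*\psi$ weakly for all $\psi\in L^2(\bpi)$. The convergence is strong, because the $T_k^*$ are contractions and $\mathcal{U}_s$ is unitary. It follows that $T_kf_k\to\mathcal{U}_sf$ weakly. Since $T_kf_k$ is a multiple of $f_k$ by a factor of modulus at most one, $\mathcal{U}_sf$ is a multiple of $f$. If $f\neq0$, the factor is a measurable character $e^{i\xi s}$, and $\xi=0$ by Lemma \ref{orbits}.
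\end{proof}

Let $\sigma_a$ be the density on $\RR^{d-1}$ of $a\theta'$, where $\theta$ is uniform on the unit sphere. Dilations act continuously on $L^1$, so
\[
\varrho(\delta):=\sup_{1\leq a\leq1+\delta}\|\sigma_a-\sigma_1\|_{L^1}\to0,\quad\delta\to0 .
\]

\begin{lemma}[The limit $N\to\infty$]\label{Nlimit}
Fix $\delta,M$. Let $f_N$ be invariant for the flow of $K_N/\pi$, with $|f_N|\leq1$. If $f_N\to f$ weak-$*$ along a subsequence, then $|f-c_0|\leq\varrho(\delta)$ a.e.\ on $\cR$ for a constant $c_0$ with $|c_0|\leq1$.
\end{lemma}
\begin{proof}
Write $f_N\circ H_N=F_N\circ\iota$ on $\cR$, and pass to a further subsequence with $F_N\to F$ weak-$*$. Let $\varphi\in\cC_c(\cR)$. Let $Z(r,o)\in L^1(\RR^{d-1})$ be the density of the image of the measure $r^{d-1}\varphi(r\,o\theta)\dd\theta$ under $\theta\mapsto q(r)\theta'$, where $\dd\theta$ is surface measure. Then $Z$ is continuous into $L^1$, and
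\[
\int Z(r,o)\dd o=\Big(r^{d-1}\int\varphi(r\theta)\dd\theta\Big)\,\sigma_{q(r)} .
\]
Since \eqref{equi} holds in the $L^1$-norm,
\[
\int f_N\varphi\dd x=\int F_N\cdot\Big(\int_\delta^MZ(r,O_N(r))\dd r\Big)\dd y\ \longrightarrow\ \int\varphi(x)\Big(\int F\sigma_{q(r)}\dd y\Big)\dd x .
\]
So $f(x)=\int F\sigma_{q(r)}\dd y$ a.e.\ on $\cR$, and we take $c_0=\int F\sigma_1\dd y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
If $L$ is compound Poisson, then $X_t$ is deterministic on the event that no jump has occurred. So $P_t(x,\cdot)$ has an atom of mass at least $e^{-\lambda t}$, and no rate exceeds $\lambda$.

Now fix $\gamma\in(0,\lambda_L)$, and suppose that no drift \eqref{fast} has rate $\gamma$. By Lemmas \ref{uniform}, \ref{essential} and \ref{spectral}, a $\gamma$-slow mode exists for all $\delta,M,N$ and all $A\geq A_0(\delta,M,N)$. We derive a contradiction.

\emph{Jump noise.} Use \eqref{split} with $\lambda>\gamma$, and put $\eta:=(e^{-\gamma}-e^{-\lambda})/20$. Choose $\delta$ such that
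\[
\varrho(\delta)\leq\eta,\qquad\bpi(B_\delta)\leq\eta,\qquad\sup\mu\star\one_{B_\delta}\leq\eta .
\]
Next choose $R$ with $\lambda C_\delta w(R)^{1/2}\leq10\eta$. Then choose $M$ such that $\bpi(B_M^c)\leq\eta$ and $\sup_{B_R}\mu\star\one_{B_M^c}\leq\eta$.

Normalise the slow modes by $\|f\|_\infty=1$. By \eqref{firstjump} and Lemma \ref{uniform}, each of them satisfies
\begin{equation}\label{three}
|f|\leq1,\qquad\bpi(f)=0,\qquad\sup_{B_R}|\mu\star f|\geq10\eta .
\end{equation}
By \eqref{compact}, these properties pass to weak-$*$ limits. Letting $A\to\infty$ along a subsequence, Lemma \ref{Alimit} yields for each $N$ an invariant function satisfying \eqref{three}. Letting $N\to\infty$ along a subsequence, Lemma \ref{Nlimit} yields a function $f$ satisfying \eqref{three} and $|f-c_0|\leq\eta$ on $\cR$. Then
\[
|c_0|=|\bpi(f-c_0)|\leq\eta+2\bpi(\cR^c)\leq5\eta .
\]
So on $B_R$ we have $|\mu\star f|\leq6\eta+\mu\star\one_{\cR^c}\leq8\eta$, which contradicts \eqref{three}.

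\emph{Brownian noise.} Here $E=\RR^d$ by the argument in the proof of Proposition \ref{everywhere}, and $\phi$ is locally H\"older continuous. By interior parabolic regularity, see \cite[Ch.~2]{LB}, a slow mode is of class $\cC^2$ and solves $\cA f=-\beta f$. We normalise by $\|f\|_2=1$. It\^o's isometry for the martingale $e^{\beta t}f(X_t)$ under $\PP^{\bpi}$ gives $\|\nabla f\|_2^2=2\re\beta\leq2\gamma$. By Rellich's theorem, the slow modes for all parameter values lie in one set that is relatively compact in $L^2(B_R)$ for every $R$.

We can thus choose $\delta$ such that $\varrho(\delta)\leq1/2$, $\bpi(B_\delta)\leq1/4$ and $\|f\one_{B_\delta}\|_2\leq1/10$ for all these modes. Put $t:=1\wedge(800\gamma)^{-1}$, and choose $M$ with $\bpi(B_M^c)\leq1/4$ and $C_\delta w(M)^{1/2}\leq t/400$. By Lemma \ref{uniform}, for each mode there is $s\leq t$ with $\int|f(x)|^2P_s(x,B_M^c)\,\bpi(\dd x)\leq1/400$. By stationarity and \eqref{variance},
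\[
\|f\one_{B_M^c}\|_2\leq\sqrt{2\gamma s}+\Big(\EE^{\bpi}\big[|f(X_0)|^2\one_{B_M^c}(X_s)\big]\Big)^{1/2}\leq\tfrac1{10}.
\]
Hence $\|f\one_{\cR}\|_2^2\geq0.98$. Take limits along subsequences, weakly in $L^2(\bpi)$ and strongly in $L^2_{\rm loc}$, first as $A\to\infty$ and then as $N\to\infty$. We obtain invariant functions $f_N$ and a limit $f$ with
\[
\|f\|_2\leq1,\qquad\bpi(f)=0,\qquad\|f\one_{\cR}\|_2^2\geq0.98 .
\]
For every continuous $\Theta:\mathbb{C}\to[-1,1]$, Lemma \ref{Nlimit} applies to $\Theta(f_N)\to\Theta(f)$. So $\Theta(f)$ is within $1/2$ of a constant on $\cR$. If $f|_{\cR}$ had two essential values, choosing $\Theta=1$ near one and $\Theta=-1$ near the other would violate this. Thus $f$ is constant on $\cR$. Since $\bpi(\cR)\geq1/2$, we get $|\bpi(f\one_{\cR})|\geq0.7$, whereas $|\bpi(f\one_{\cR^c})|\leq\sqrt{0.02}$. This contradicts $\bpi(f)=0$.
\end{proof}

\section{Conclusion and outlook}\label{outlook}

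In dimension two and higher, the tails of the noise do not restrict the targets that L\'evy Langevin Monte Carlo can sample at exponential speed. The noise can be chosen for ease of simulation, for instance as a compound Poisson process with bounded jumps, and the circulation \eqref{circ} handles the tail of the target. If the jumps have a density, then neither heavy tails, discontinuities nor separated modes lower the best exponential rate.

Several questions remain. Theorem \ref{universal} covers singular L\'evy measures, but Theorem \ref{optimal} does not give their optimal rate. We expect it to be $\Pi(\RR^d)$ when $\Sigma=0$. We also do not know whether the rate $\lambda$ itself is attained. Finally, all rates refer to the time of the SDE. The constant in \eqref{ue} and the parameters in \eqref{fast} come from compactness arguments, and a faster drift is more expensive to integrate. We therefore make no claim about computational cost, and a quantitative analysis of a discretisation of \eqref{drift} is the natural next step.

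\end{document}
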